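\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{The Shape of Optimal Equilibria for Time-Inconsistent Stopping of One-Dimensional Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask which closed sets can be optimal equilibria of an infinite-horizon stopping problem. The state is a non-degenerate one-dimensional diffusion with smooth coefficients, the discount function $\delta$ is $C^1$ and log sub-additive, and payoffs are nonnegative and suitably integrable. With locally Lipschitz payoffs, every nonempty closed set occurs. With smoother payoffs, time inconsistency imposes a rigidity that classical optimal stopping lacks. For $k\ge2$, the smallest equilibrium has locally finitely many continuation intervals for {\it every} $C^k$ payoff if and only if $\delta(t)-e^{\delta'(0)t}$ is not $o(t^{k/2})$ as $t\downarrow0$. The closed optimal equilibrium is unique for {\it every} $C^2$ payoff if and only if $\delta$ is not exponential. Under hyperbolic discounting, the closed optimal equilibria of nonzero $C^4$ payoffs are exactly the nonempty locally finite unions of non-degenerate closed intervals. This fails for payoffs with a Lipschitz third derivative.
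\end{abstract}

\section{Introduction}
An agent who discounts non-exponentially and cannot commit is advised by Strotz \cite{Strotz} to choose the best of the plans that his future selves will carry out. For stopping problems, Huang and Nguyen-Huu \cite{HN} model such a plan as an {\it equilibrium}: a stopping region outside of which nobody prefers to stop at once. Huang and Zhou \cite{HZ} proved that, in dimension one and under decreasing impatience, the intersection $R^*$ of all closed equilibria is an {\it optimal} equilibrium, dominating all others at every state.

Optimal equilibria have since been constructed in higher dimensions \cite{HW} and compared with other equilibrium concepts \cite{BZZ,BWZ}, and their stability and approximation have been studied \cite{BWZs,BWZb}. Their shape has received less attention. The definition of $R^*$ tells us only that it is closed. Bayraktar, Wang, and Zhou \cite{BWZ} therefore {\it assume} that stopping regions are ``admissible'', which rules out accumulating continuation intervals. Uniqueness is also unsettled: \cite{HZ} gives a counterexample, and a sufficient condition that can be checked only after $R^*$ has been found.

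In this paper, we ask which closed sets can be optimal equilibria. We work with a non-degenerate diffusion with smooth coefficients on an open interval, and a $C^1$ log sub-additive discount function $\delta$ with initial rate $r:=-\delta'(0)$. Payoffs are nonnegative, nonzero, and integrable as in \cite{HZ}. If they are only locally Lipschitz, any nonempty closed set can occur (Proposition~\ref{p:any}). Classical optimal stopping suggests that smoothness will not help much, since there a $C^\infty$ payoff can produce infinitely many continuation intervals in a compact set; see \cite{Schaeffer} for related examples in the obstacle problem.

Non-exponential discounting behaves differently. Our main result, Theorem~\ref{t:main}, states that for $k\ge2$, the continuation intervals of $R^*$ are locally finite in number for every $C^k$ payoff if and only if
\begin{equation}\label{contact}
\limsup_{t\downarrow0}\frac{\delta(t)-e^{-rt}}{t^{k/2}}>0.
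\end{equation}
The criterion does not involve the diffusion. For hyperbolic, generalized hyperbolic, and pseudo-exponential discounting, four continuous derivatives suffice, while a Lipschitz third derivative does not.

The reason is a comparison of scales. Leaving an interval of length $\ell$ takes time of order $\ell^2$. Compared with an agent who discounts at the constant rate $r$, our agent gains about $\delta(\ell^2)-e^{-r\ell^2}$ from this wait. Near a point where the cost of waiting vanishes to high order, the gain prevails, and a whole neighborhood belongs to the continuation region. If the cost vanishes to low order, it is steeply monotone on each side of the point. Where it is positive, a short continuation interval could then be shifted toward lower cost, which the minimality of $R^*$ forbids. The shift is in the spirit of the sliding method \cite{BN}, and of the dilation of equilibria used for geometric Brownian motion in \cite[Section 6]{HZ}.

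A related effect settles uniqueness. By Theorem~\ref{t:unique}, the closed optimal equilibrium is unique for all $C^2$ payoffs precisely when $\delta$ is not exponential. If \eqref{contact} holds and $\delta'$ is Lipschitz, Theorem~\ref{t:char} then answers our question in full: the closed optimal equilibria of $C^k$ payoffs are exactly the nonempty locally finite unions of non-degenerate closed intervals.

Section~\ref{s:setup} sets up the model and collects estimates. Section~\ref{s:first} deals with payoffs of low regularity. Section~\ref{s:finite} proves the main result. Section~\ref{s:char} contains the uniqueness and characterization theorems, and a comparison with earlier work. Section~\ref{s:ex} gives examples.

\section{The Setup and Preliminaries}\label{s:setup}
Let $X$ solve $dX_t=\mu(X_t)dt+\sigma(X_t)dW_t$ in an open interval $\X\subseteq\R$ that it never leaves, with $\mu,\sigma\in C^\infty(\X)$ and $\sigma>0$. Closures and endpoints are always taken relative to $\X$. Our results are invariant under smooth changes of the state variable, so we assume $\sigma\equiv1$. The generator is then
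\[
\A u=\tfrac12u''+\mu u'=\frac{(mu')'}{2m},\qquad m(x):=\exp\Big(2\int^x\mu\Big).
\]
By reflection, each argument about left endpoints also applies to right endpoints. We write $C^{k,1}$ for the functions whose $k$-th derivative is locally Lipschitz. The positive constants $c$ and $C$ may change from line to line.

The discount function $\delta:[0,\infty)\to(0,1]$ is $C^1$ and non-increasing, with $\delta(0)=1$ and $\delta(\infty)=0$. It is log sub-additive, i.e.
\[
D(s,t):=\delta(s+t)-\delta(s)\delta(t)\ge0\qquad\forall s,t\ge0.
\]
Set $r:=-\delta'(0)$ and $\gamma(t):=\delta(t)-e^{-rt}$. Differentiating $D$ at $s=0$ gives $-r\delta\le\delta'\le0$, as noted in \cite[Lemma 2.1]{BWZ}. Hence $r>0$, $\delta(t)<1$ for $t>0$, $\delta'(\infty)=0$, and
\begin{equation}\label{gamma}
0\le\gamma\le1,\qquad\gamma(t+s)\ge e^{-rs}\gamma(t),\qquad\gamma(t)=o(t)\ \hbox{ as }t\downarrow0.
\end{equation}
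If $\delta$ is not exponential, then $D\not\equiv0$, so there are nonempty open intervals $S,S'\subset(0,\infty)$ with
\begin{equation}\label{strict}
\inf_{S\times S'}D>0.
\end{equation}

A {\it payoff} is a continuous function $f:\X\to[0,\infty)$, not identically zero, such that for all $x\in\X$,
\[
\delta(t)f(X_t)\to0\ \ \P^x\hbox{-a.s. as }t\to\infty,\qquad\E^x\Big[\sup_{t\ge0}\delta(t)f(X_t)\Big]<\infty.
\]
Both conditions hold if $f$ is bounded. A {\it $C^k$ payoff} is one that is $C^k$ on $\{f>0\}$; thus the put payoff $(K-x)^+$ is a $C^\infty$ payoff. All our counterexamples will be bounded and strictly positive.

\subsection{Equilibria and Sustainable Intervals}
For closed $R\subseteq\X$, let $\rho_R$ be the hitting time of $R$, and $J(x,R):=\E^x[\delta(\rho_R)f(X_{\rho_R})]$. Discounted quantities are zero at infinite times. We call $R$ an {\it equilibrium} if $J(\cdot,R)\ge f$. An equilibrium $R$ is {\it optimal} if $J(\cdot,R)\ge J(\cdot,T)$ for all equilibria $T$. By \cite[Section 4.1]{HZ}, this agrees with the definitions there, and nothing is lost by considering only closed sets. By \cite[Theorem 4.1]{HZ},
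\[
R^*:=\bigcap\{R:\ R\hbox{ is a closed equilibrium}\}
\]
is an optimal equilibrium. It is nonempty, as $J(\cdot,\emptyset)=0$. We write $V:=J(\cdot,R^*)$ and $w:=V-f\ge0$.

For an open interval $I\subseteq\X$, let $\tau_I$ be the exit time from $I$, and $J_I:=J(\cdot,\X\setminus I)$.

\begin{definition}
A {\rm gap} is a connected component of $\X\setminus R^*$. An open interval $I$ is {\rm sustainable} if $J_I\ge f$ on $I$.
\end{definition}

Every gap $I$ is sustainable, and $V=J_I$ on it. The complement of a sustainable interval is an equilibrium, so
\begin{equation}\label{principle}
\hbox{no sustainable interval meets }R^*.
\end{equation}

We will use two identities. First, let $x\in I'\subseteq I$, $\tau:=\tau_{I'}$, and $\tau+\tau':=\tau_I$. The strong Markov property gives
\begin{equation}\label{split}
J_I(x)=\E^x[\delta(\tau)J_I(X_\tau)]+\E^x[D(\tau,\tau')f(X_{\tau+\tau'})].
\end{equation}
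This is the computation behind \cite[Lemma 3.1]{HZ}, with the nonnegative remainder retained. Second, where $f$ is $C^2$, define the {\it cost of waiting}
\[
h:=rf-\A f.
\]
If $f$ is $C^2$ near the compact set $\overline I$, Dynkin's formula splits $J_I-f$ into a gain and a loss:
\begin{equation}\label{GL}
J_I-f=G_I-L_I,\qquad G_I(x):=\E^x[\gamma(\tau_I)f(X_{\tau_I})],\quad L_I(x):=\E^x\!\int_0^{\tau_I}\!e^{-rs}h(X_s)\,ds.
\end{equation}

\begin{lemma}\label{l:basic}
\begin{itemize}
\item[(i)] $R^*$ contains every global maximizer of $f$.
\item[(ii)] $f>0$ on $R^*$.
\item[(iii)] $R^*$ does not meet an open interval on which $f$ is $C^2$ and $h\le0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If a maximizer $z$ lay in a gap $I$, then $J_I(z)\le f(z)\E^z[\delta(\tau_I)]<f(z)$. (This observation is also used in \cite[Section 4]{BWZs}.)

(ii) Let $f(z)=0$. Take $[p,q]\subset\X$ with $p<z<q$ on which $f\not\equiv0$. Consider the classical stopping problem with payoff $f$, discount rate $r$, and absorption at $p$ and $q$. Its value $v$ is continuous, and it is optimal to stop on entering $\{v=f\}$; see \cite[Section 4]{DK}. As $v(z)>0$, the point $z$ lies in a component $I$ of $\{v>f\}$. On $I$, we have $f(x)<v(x)=\E^x[e^{-r\tau_I}f(X_{\tau_I})]\le J_I(x)$. Now apply \eqref{principle}.

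(iii) By \eqref{GL}, every relatively compact open subinterval is sustainable.
\end{proof}

\subsection{Estimates on an Interval}
Derivatives at the endpoints of an interval are taken from within the interval.

\begin{lemma}\label{l:ode}
Let $I$ be an open interval, $g\ge0$ a function on its endpoints, and $u(x):=\E^x[\delta(\tau_I)g(X_{\tau_I})]$. Then $u\in C^2(\overline I)$, and
\begin{equation}\label{ode}
\A u(x)=\E^x[-\delta'(\tau_I)g(X_{\tau_I})]\in[0,ru(x)].
\end{equation}
If $a$ is the left endpoint of $I$ and $u<u(a)$ on $I$, then $u'(a)<0$.
\end{lemma}

\begin{proof}
Let $v(x)$ be the expectation in \eqref{ode}. The functions $\delta$ and $\delta'$ are bounded and uniformly continuous, and the passage time from $x$ to $y$ tends to $0$ in probability as $x\to y$. Thus $u$ and $v$ are continuous on $\overline I$. If $\tau$ is the exit time from a subinterval of $I$ with compact closure, the Markov property gives
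\[
u(x)-\E^x[u(X_\tau)]=\E^x\Big[\int_0^\tau\delta'(\tau_I-s)\,ds\ g(X_{\tau_I})\Big]=-\E^x\int_0^\tau v(X_s)\,ds.
\]
So $u$ is a $C^2$ solution of $\A u=v$. The last claim holds because $mu'$ is non-decreasing.
\end{proof}

On an interval that lies in a fixed compact set and has length bounded below, the mean value theorem and $(mu')'=2m\A u$ give
\begin{equation}\label{apriori}
\sup(|u'|+|u''|)\le C\sup(|u|+|\A u|).
\end{equation}

\begin{lemma}\label{l:exit}
Fix a compact interval $K\subset\X$. There is $\ell_0>0$ such that (i)--(iii) hold uniformly over open intervals $I\subset K$ of length $\ell\le\ell_0$ and $x\in I$. Here $\tau:=\tau_I$ and $d:={\rm dist}(x,\partial I)$.
\begin{itemize}
\item[(i)] $c\,\ell d\le\E^x[\tau]\le C\ell d$.
\item[(ii)] For bounded Borel $g\ge0$,
\[
\E^x\!\int_0^\tau\!s\,g(X_s)\,ds\le C\ell^2\,\E^x\!\int_0^\tau\!g(X_s)\,ds,\qquad\E^x\!\int_0^\tau\!g(X_s)\,ds\le2\,\E^x\!\int_0^\tau\!e^{-rs}g(X_s)\,ds.
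\]
\item[(iii)] $\E^x[\gamma(\tau)]\ge c\,\gamma(\ell^2)\,d/\ell$, and $\E^x[\tau\gamma(\tau)]\le C\,\E^x[\gamma(\tau)]$.
\item[(iv)] Let $\Gamma(\ell):=\sup\{\E^x[\gamma(\tau_I)]:x\in I\subset K,\ |I|\le\ell\}$. If $\gamma(t)=o(t^{k/2})$, then $\Gamma(\ell)=o(\ell^k)$, and likewise with $O$ in place of $o$. In particular, $\Gamma(\ell)=o(\ell^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $m$ and $1/m$ are bounded on $K$, exit probabilities are comparable to those of Brownian motion, and the Green function of $I=(a,b)$ is comparable to
\begin{equation}\label{green}
(x\wedge y-a)(b-x\vee y)/\ell.
\end{equation}
This gives (i). By Kac's moment formula, it also gives $\E^x[\tau^j]\le j!\,(C\ell^2)^j$.

(ii) The function $u(x):=\E^x\int_0^\tau g(X_s)ds$ is nonnegative and concave in natural scale, so $u(x)\ge c\,(d/\ell)\sup u$. Therefore
\[
\E^x\int_0^\tau s\,g(X_s)\,ds=\E^x\int_0^\tau u(X_s)\,ds\le C\ell d\sup u\le C\ell^2u(x).
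\]
The second inequality follows, for small $\ell_0$, from $e^{-rs}\ge1-rs$.

(iii) We may assume $\sup_y\E^y[\tau]\le1$. By \eqref{gamma}, the Markov property at time $t$, and Jensen's inequality,
\begin{equation}\label{tail}
\E^x[\gamma(\tau)]\ge e^{-r}\gamma(t)\,\P^x(\tau\ge t).
\end{equation}
The process reaches the midpoint of $I$ before $\tau$ with probability at least $cd/\ell$. By Girsanov's theorem and Brownian scaling, it then stays in $I$ for time $\ell^2$ with probability at least $c$. Taking $t=\ell^2$ in \eqref{tail} proves the first bound. The second is trivial if $\gamma\equiv0$. Otherwise fix $t$ with $\gamma(t)>0$, and apply \eqref{tail} to
\[
\E^x[\tau\gamma(\tau)]\le t\,\E^x[\gamma(\tau)]+(t+1)\P^x(\tau\ge t).
\]

(iv) We have $\gamma(t)\le\eta t^{k/2}+C_\eta t^k$ on $[0,\infty)$, for every $\eta>0$ in the first case and for some $\eta$ in the second. Now use the moment bounds.
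\end{proof}

\section{The First Results}\label{s:first}
If the payoff may have kinks, there is no restriction on $R^*$.

\begin{proposition}\label{p:any}
Every nonempty closed $R\subseteq\X$ equals $R^*$ for some bounded, positive, locally Lipschitz payoff.
\end{proposition}

\begin{proof}
Take $f(x):=\E^x[\delta(\rho_R)]\in(0,1]$, which equals $1$ on $R$. Let $K$ be a compact interval. On each component of $\X\setminus R$ contained in $K$, we have $0\le\A f\le r$ by Lemma~\ref{l:ode}, and $f'$ has a zero by Rolle's theorem. Hence $|f'|\le C$ on all these components. At most two other components meet $K$, and $f$ is $C^2$ on the closure of each. Thus $f$ is Lipschitz on $K$. Since $J(\cdot,R)=f$, the set $R$ is an equilibrium, and $R\subseteq R^*$ by Lemma~\ref{l:basic} (i).
\end{proof}

One derivative already excludes some sets.

\begin{proposition}\label{p:isolated}
If $f$ is differentiable at $z\in R^*$, then $z$ is not an isolated point of $R^*$.
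\end{proposition}

\begin{proof}
Suppose $z$ separates two gaps $I_-$ and $I_+$. Let $I:=I_-\cup\{z\}\cup I_+$ and $\theta:=J_I(z)-f(z)$. For $x\in I_\pm$, set $e(x):=\E^x[\delta(\tau_{I_\pm});\,X_{\tau_{I_\pm}}=z]$, and let $e(z):=1$. By \eqref{split},
\[
J_I-f\ge w+\theta e\ge\theta e\quad\hbox{on }I,
\]
with equality at $z$. As $J_I-f$ is differentiable at $z$, this yields $\theta e'(z+)\le\theta e'(z-)$. But $e'(z+)<0<e'(z-)$ by Lemma~\ref{l:ode}, so $\theta\ge0$. Then $I$ is sustainable, contradicting \eqref{principle}.
\end{proof}

\section{Finiteness of the Number of Gaps}\label{s:finite}
We say that {\it the gaps are locally finite} if each compact subset of $\X$ meets only finitely many of them.

\subsection{Short Intervals}
In the next two lemmas, $K\subset\{f>0\}$ is a compact interval, and constants may depend on $K$ and $f$.

\begin{lemma}\label{l:short}
Let $f$ be a $C^2$ payoff. There are $c_0,C_0>0$ such that, for every open interval $I\subset K$ of length $\ell\le\ell_0$:
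\begin{itemize}
\item[(i)] if $\sup_Ih\le c_0\gamma(\ell^2)/\ell^2$, then $I$ is sustainable;
\item[(ii)] if $I$ is sustainable, then $\inf_Ih\le C_0\Gamma(\ell)/\ell^2$.
\end{itemize}
In particular, if $f(z)>0$ and $h(z)>0$, some neighborhood of $z$ contains no entire gap.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:exit}, $G_I(x)\ge c\,\gamma(\ell^2)d/\ell$ and $L_I(x)\le C\ell d\,\sup_Ih^+$. This proves (i). For (ii), we may assume $\inf_Ih>0$. At the midpoint of $I$, we then have $L_I\ge c\,\ell^2\inf_Ih$ and $G_I\le C\,\Gamma(\ell)$. The last claim follows from (ii) and $\Gamma(\ell)=o(\ell^2)$.
\end{proof}

The next lemma excludes short gaps on which the cost of waiting is steep relative to its size, however small that size is.

\begin{lemma}\label{l:slide}
Let $f$ be a $C^3$ payoff. There is $\Lambda>0$ such that no gap $I$ with $\overline I\subset{\rm int}\,K$ and $|I|\le\ell_0$ satisfies $|h'|\ge\Lambda h>0$ on $\overline I$.
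\end{lemma}

\begin{proof}
Let $I=(a,b)$ be such a gap, with $\Lambda$ to be chosen, and write $\tau:=\tau_I$. By reflection, assume $h'\ge\Lambda h$. For all small $\eps>0$, the shifted interval $I-\eps$ lies in $K$ and contains $a$, and
\begin{equation}\label{cheaper}
h(y-\eps)\le(1-\Lambda\eps/2)\,h(y)\qquad\forall y\in\overline I.
\end{equation}
We show that $I-\eps$ is sustainable. The constants below do not depend on $I$, $\Lambda$, $\eps$, or $x\in I$.

Under $\P^{x-\eps}$, the process $X+\eps$ starts at $x$ and has drift $\mu(\cdot-\eps)$. By Girsanov's theorem and It\^o's formula, its law up to time $\tau$ has the density process
\[
Z_s=\exp\bigg(\int_x^{X_s}\big(\mu(y-\eps)-\mu(y)\big)dy-\int_0^s\big(U(X_t-\eps)-U(X_t)\big)dt\bigg),\qquad U:=\frac{\mu'+\mu^2}2,
\]
with respect to $\P^x$. Note that $\tau$ is finite under both laws, and $|\log Z_s|\le C\eps(1+s)$ for $s\le\tau$.

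Since $\log f$ is Lipschitz on $K$, the second bound in Lemma~\ref{l:exit} (iii) gives
\begin{align*}
G_{I-\eps}(x-\eps)&=\E^x[\gamma(\tau)f(X_\tau-\eps)Z_\tau]\\
&\ge\E^x\big[\gamma(\tau)f(X_\tau)\big(1-C\eps(1+\tau)\big)\big]\ge(1-C_1\eps)\,G_I(x).
\end{align*}
For $C\eps\le r$, we have $e^{-rs}Z_s\le e^{C\eps}(e^{-rs}+C\eps s)$. After enlarging $C_1$, \eqref{cheaper} and Lemma~\ref{l:exit} (ii) give
\[
L_{I-\eps}(x-\eps)=\E^x\int_0^\tau e^{-rs}h(X_s-\eps)Z_s\,ds\le(1-\Lambda\eps/2)(1+C_1\eps)\,L_I(x).
\]
Choose $\Lambda:=4C_1$, so that the last expression is at most $(1-C_1\eps)L_I(x)$. By \eqref{GL},
\[
(J_{I-\eps}-f)(x-\eps)\ge(1-C_1\eps)(J_I-f)(x)\ge0\qquad\forall x\in I.
\]
Thus $I-\eps$ is sustainable. It contains $a\in R^*$, which contradicts \eqref{principle}.
\end{proof}

\subsection{A Payoff with Accumulating Gaps}
For the converse, we place a barrier in the cost of waiting at each dyadic scale, just high enough to outweigh the gain at that scale.

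\begin{proposition}\label{p:counter}
There is a $C^2$ payoff with $1\le f\le2$ and $h\ge0$ whose gaps are not locally finite. It is $C^k$ for every $k\ge2$ such that $\gamma(t)=o(t^{k/2})$, and $C^{k-1,1}$ for every $k\ge3$ such that $\gamma(t)=O(t^{k/2})$.
\end{proposition}

\begin{proof}
Assume $0\in\X$, and fix a compact interval $K$ with $0$ in its interior. Take $\chi\in C_c^\infty((1,2))$ with $0\le\chi\le1$ and $\chi=1$ on $[5/4,7/4]$. For a constant $M$ chosen below, set
\[
H(x):=\sum_{n\ge1}b_n\,\chi(2^n|x|),\qquad b_n:=M\,4^n\,\Gamma(2^{5-n})+2^{-n^2}.
\]
The summands have disjoint supports, and the $i$-th derivative of the $n$-th one is $O(b_n2^{ni})$. By Lemma~\ref{l:exit} (iv), $H\in C^{k-2}$ if $\gamma(t)=o(t^{k/2})$, and $H\in C^{k-3,1}$ if $k\ge3$ and $\gamma(t)=O(t^{k/2})$. In particular, $H$ is continuous, with $H(0)=0$.

Let $u$ solve $ru-\A u=H$ with $u(0)=1$ and $u'(0)=0$. It has two more derivatives than $H$, and $u(x)=1+rx^2+o(x^2)$. For small $\eta>0$, take a smooth, concave, non-decreasing $\Phi$ such that $\Phi(y)=y$ for $y\le1+r\eta^2$ and $\Phi$ is constant for $y\ge1+2r\eta^2$. Define $f:=\Phi(u)$ on $[-2\eta,2\eta]$, and $f:=\max\Phi$ elsewhere. If $\eta$ is small, then $f$ is as regular as $u$, $1\le f\le2$, and $h=H$ on $[-\eta/2,\eta/2]$. Moreover, $h\ge0$ everywhere, since on $[-2\eta,2\eta]$
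\[
h=r\big(\Phi(u)-u\Phi'(u)\big)+\Phi'(u)H-\tfrac12\Phi''(u)(u')^2.
\]

Suppose that $0\in\overline I$ for a gap $I$. By Lemma~\ref{l:basic} (i), $\pm2\eta\in R^*$. So, for small $\eta$, we have $I\subset K$ and $\ell:=|I|\le4\eta\le\ell_0$. The gap contains $(0,\ell/2)$ or $(-\ell/2,0)$, say the former. Choose $n$ with $\ell/32<2^{-n}\le\ell/16$. The interval $2^{-n}[5/4,7/4]$ lies in $I\cap[0,\eta/2]$, so $h=b_n$ on it. Its length is at least $\ell/64$, and its distance from $\partial I$ is at least $\ell/32$. By \eqref{green} and Lemma~\ref{l:exit} (ii), at the midpoint $x$ of $I$,
\[
L_I(x)\ge c_1\ell^2b_n>c_1M\,\Gamma(\ell),
\]
where $c_1>0$ does not depend on $M$ or $\eta$. On the other hand, $G_I(x)\le2\Gamma(\ell)$. With $M:=2/c_1$, this contradicts the sustainability of $I$.

Hence no gap has $0$ in its closure. For large $n$, however, $h$ vanishes near $2^{-n}$, so $2^{-n}$ lies in a gap by Lemma~\ref{l:basic} (iii). Every neighborhood of $0$ therefore meets infinitely many gaps.
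\end{proof}

\subsection{The Main Result}

\begin{theorem}\label{t:main}
Under the assumptions of Section~\ref{s:setup}, the following are equivalent for each integer $k\ge2$:
\begin{itemize}
\item[(i)] the gaps are locally finite for every $C^k$ payoff;
\item[(ii)] $\limsup_{t\downarrow0}\big(\delta(t)-e^{-rt}\big)/t^{k/2}>0$.
\end{itemize}
The gaps are locally finite for every $C^\infty$ payoff if and only if (ii) holds for some $k$.
\end{theorem}

\begin{proof}
If (ii) fails for $k$, or for all $k$, Proposition~\ref{p:counter} gives a $C^k$, or $C^\infty$, counterexample. It remains to prove that (ii) implies (i). By \eqref{gamma}, (ii) forces $k\ge3$.

Suppose infinitely many gaps meet a compact set. Then a sequence of distinct gaps $I_n$ shrinks to a point $z$, and $z\in R^*$ since $R^*$ is closed. After passing to a subsequence and reflecting, we may assume that each $\overline{I_n}$ lies strictly to the right of $z$. By Lemma~\ref{l:basic} (ii), $f(z)>0$, so $h$ is $C^{k-2}$ near $z$.

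{\bf Case I:} $h^{(j)}(z)=0$ for all $j\le k-2$. On the interval of length $\ell$ centered at $z$, we have $\sup|h|=o(\ell^{k-2})$. By (ii), $\gamma(\ell^2)/\ell^2\ge c\,\ell^{k-2}$ along a sequence $\ell\downarrow0$. Lemma~\ref{l:short} (i) then gives a sustainable interval containing $z$, contradicting \eqref{principle}.

{\bf Case II:} there is a least $j\le k-2$ with $h^{(j)}(z)\ne0$. If $h^{(j)}(z)<0$, then $h<0$ on some $(z,z+\eta)$. This interval contains endpoints of the $I_n$, contradicting Lemma~\ref{l:basic} (iii). If $j=0$ and $h(z)>0$, we contradict the last claim of Lemma~\ref{l:short}. If $j\ge1$ and $h^{(j)}(z)>0$, Taylor's formula for $h$ and $h'$ gives
\[
h(x)>0\quad\hbox{and}\quad\frac{h'(x)}{h(x)}=\frac{j+o(1)}{x-z}\to\infty\qquad\hbox{as }x\downarrow z.
\]
For large $n$, the gap $I_n$ then contradicts Lemma~\ref{l:slide}.
\end{proof}

Condition (ii) is needed mainly in Case I. There, each self declines to stop at the small fluctuations of the cost near $z$, because he values the eventual reward more than an exponential discounter would.

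\section{Uniqueness and Characterization of Optimal Equilibria}\label{s:char}
\subsection{Uniqueness}
We will show that enlarging a gap by $\eps$ raises the slope of its value at the endpoint by order $\eps$. The increase comes from rare long excursions, whose probability we estimate first.

\begin{lemma}\label{l:exc}
Let $I=(a,b)$ with $a\in\X$, and let $S\subset(0,\infty)$ be a nonempty open interval. There are $c,\eps_0>0$ such that
\[
\P^x\big(\tau_{(p,b)}\in S,\ X_{\tau_{(p,b)}}=p\big)\ge c\,(x-p)\qquad\hbox{whenever }a-\eps_0\le p\le a\le x\le a+\eps_0.
\]
\end{lemma}

\begin{proof}
Take $(s,s+3\eta)\subseteq S$, a point $y\in I$ close to $a$, and $\eps_0<y-a$. Starting from $x$, the process leaves $(p,y)$ at $y$ with probability at least $c(x-p)/(y-p)$. By Lemma~\ref{l:exit} (i), $\P^x(\tau_{(p,y)}>\eta)\le C(y-p)(x-p)/\eta$. So, with $y$ fixed close enough to $a$, it leaves at $y$ by time $\eta$ with probability at least $c(x-p)$. From $y$, it leaves $I$ at $a$ at a time in $(s,s+\eta)$ with positive probability, by Girsanov's theorem. From $a$, it reaches $p$ before $y$ and within time $\eta$ with probability at least $1/2$, if $\eps_0$ is small. The strong Markov property completes the proof.
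\end{proof}

\begin{proposition}\label{p:nondeg}
Suppose $\delta$ is not exponential and $f$ is a $C^2$ payoff. At each endpoint $a$ of a gap, the derivatives from within the gap satisfy
\[
w'(a)=0,\qquad w''(a)=2h(a)>0.
\]
\end{proposition}

\begin{proof}
Let the gap be $I=(a,b)$, and recall that $f(a)>0$. For small $\eps>0$, set
\[
I_\eps:=(a-\eps,b),\qquad w_\eps:=J_{I_\eps}-f,\qquad e(x):=\E^x[\delta(\tau_I);\,X_{\tau_I}=a].
\]
By \eqref{split}, for $x\in I$,
\begin{equation}\label{enlarge}
w_\eps(x)=w(x)+w_\eps(a)e(x)+\E^x[D(\tau,\tau')f(X_{\tau+\tau'})].
\end{equation}
Apply Lemma~\ref{l:exc} to the passage from $x$ to $a$ with the interval $S$ of \eqref{strict}, and to the passage from $a$ to $a-\eps$ with $S'$. For $x$ near $a$, the last term in \eqref{enlarge} is then at least $c_2\eps(x-a)$, where $c_2>0$ does not depend on $\eps$. Taking right derivatives at $a$ gives
\begin{equation}\label{slope}
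w_\eps'(a)\ge w'(a)+w_\eps(a)e'(a)+c_2\eps.
\end{equation}

By \eqref{principle}, $I_\eps$ is not sustainable. If $w_\eps$ were nonnegative on $[a-\eps,a]$, it would also be nonnegative on $I$, by \eqref{enlarge}. So $w_\eps$ takes a negative value on $[a-\eps,a]$. Since $w_\eps(a-\eps)=0$, so does $w_\eps'$. Let $\omega_\eps$ be the oscillation of $w_\eps'$ on $[a-\eps,a]$. Then $w_\eps'\le\omega_\eps$ there, and $w_\eps(a)\le\eps\omega_\eps$. As $e'(a)<0$, \eqref{slope} yields
\begin{equation}\label{collar}
\omega_\eps\ge w_\eps'(a)\ge w'(a)-\eps\omega_\eps|e'(a)|+c_2\eps.
\end{equation}

By \eqref{ode} and \eqref{apriori}, $w_\eps''$ is bounded on $[a-\eps,a]$, uniformly in $\eps$. Thus $\omega_\eps=O(\eps)$. Since $w'(a)\ge0$, \eqref{collar} shows that $w'(a)=0$ and that $w_\eps'=O(\eps)$ on $[a-\eps,a]$. Started in $[a-\eps,a]$, the process leaves $I_\eps$ at $a-\eps$ within time $o(1)$, with probability $1-o(1)$. Hence $\A J_{I_\eps}\to rf(a)$ uniformly on this interval, by \eqref{ode}. It follows that $w_\eps''\to2h(a)$ uniformly there, so $\omega_\eps\le(2|h(a)|+o(1))\eps$. Now \eqref{collar} gives $2|h(a)|\ge c_2$.

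Finally, \eqref{ode} and $w'(a)=0$ give $w''(a)=2h(a)$. This number is nonnegative, because $w\ge0$ and $w(a)=w'(a)=0$.
\end{proof}

\begin{theorem}\label{t:unique}
Let the assumptions of Section~\ref{s:setup} hold.
\begin{itemize}
\item[(i)] If $\delta$ is not exponential, then for every $C^2$ payoff, $R^*$ is the only closed optimal equilibrium. Moreover, it is the closure of its interior.
\item[(ii)] If $\delta$ is exponential, some bounded positive $C^\infty$ payoff has more than one closed optimal equilibrium.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $T$ be a closed optimal equilibrium. Then $R^*\subseteq T$ and $J(\cdot,T)=V$, so $w=0$ on $T$. Suppose $T$ meets a gap $I$. As $R^*\ne\emptyset$, $I$ has an endpoint $a\in\X$, say on the left. By Proposition~\ref{p:nondeg}, $w>0$ immediately to the right of $a$. Thus $T\cap I$ has a least element $y$, and $I':=(a,y)$ is a component of $\X\setminus T$. It follows that $J_{I'}=V=J_I$ on $I'$. Since $J_I=f$ at $a$ and $y$, \eqref{split} reduces to
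\[
\E^x[D(\tau,\tau')f(X_{\tau+\tau'})]=0,\qquad x\in I'.
\]
With positive probability, however, $X$ leaves $I'$ at $y$ at a time in $S$, and then leaves $I$ at $a$ after a further time in $S'$. As $f(a)>0$, this contradicts \eqref{strict}. Hence $T=R^*$.

Next, let $a$ be the left endpoint of a gap. Since $h(a)>0$, some neighborhood of $a$ contains no entire gap (Lemma~\ref{l:short}). Since $a$ is not isolated in $R^*$ (Proposition~\ref{p:isolated}), we get $[a-\eps,a]\subseteq R^*$ for some $\eps>0$. Endpoints of gaps are dense in $\partial R^*$, so $R^*$ is the closure of its interior.

(ii) As $\gamma\equiv0$, the payoff in Proposition~\ref{p:counter} is $C^\infty$. It is bounded and has $h\ge0$, so $e^{-rt}f(X_t)$ is a supermartingale and $V=f$. Thus $\X$ is an optimal equilibrium, while $R^*\ne\X$.
\end{proof}

\subsection{The Sets That Occur}

\begin{theorem}\label{t:char}
In addition to the assumptions of Section~\ref{s:setup}, suppose that $\delta'$ is Lipschitz and that \eqref{contact} holds for an integer $k$. For closed $R\subseteq\X$, the following are equivalent:
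\begin{itemize}
\item[(i)] $R$ is an optimal equilibrium for some $C^k$ payoff;
\item[(ii)] $R$ is an optimal equilibrium for some bounded positive $C^\infty$ payoff;
\item[(iii)] $R$ is a nonempty locally finite union of non-degenerate closed intervals.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). Under (i), $R=R^*$ by Theorem~\ref{t:unique}, and (iii) follows from Theorem~\ref{t:main} and Proposition~\ref{p:isolated}. Given (iii), we construct a smooth $f:\X\to(0,1]$ with $R^*=R$.

{\bf Step 1: construction.} Let $U=(a,b)$ be a component of $\X\setminus R$, and set $v(x):=\E^x[\delta(\tau_U)]$. If $a\in\X$, then $v'(a)<0$ by Lemma~\ref{l:ode}. Let $\theta(y):=e^{-y/(1-y)}$ for $y<1$, and $\theta(y):=0$ for $y\ge1$. This function is smooth and non-increasing, with $\theta(0)=1$, $\theta'(0)=-1$, and $\theta(y)\le1-y$ on $[0,1]$. For $\lambda\in(1/2,1)$, define $f$ near the {\it collar} $[a-\eps,a]$ by
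\[
f(a-\eps)=1,\qquad(mf')(x)=\lambda\,m(a)v'(a)\,\theta\big((a-x)/\eps\big),
\]
where $\eps$ is determined by $f(a)=\lambda$. For $\lambda$ near $1$, such an $\eps$ exists, and $\eps\to0$ as $\lambda\uparrow1$. We have $\A f\le0$ on the collar. Also, $f$ and $\lambda v$ agree to first order at $a$, and $\A f(a)<0\le\lambda\A v(a)$. So $f<\lambda v$ immediately to the right of $a$.

If $b\in\X$, make the symmetric construction at $b$, with the same $\lambda$. Extend $f$ smoothly over $U$ so that $0<f\le\lambda v$. Do this for every $U$, taking $\lambda=\lambda_U$ so close to $1$ that the collars are disjoint and lie in $R$. Set $f:=1$ on the rest of $R$. By local finiteness, $f$ is smooth. Since $J(\cdot,R)=\lambda v\ge f$ on each $U$, $R$ is an equilibrium, and $R^*\subseteq R$.

{\bf Step 2: $R^*=R$ if each $\lambda_U$ is close enough to $1$.} Let $I$ be a gap. By Lemma~\ref{l:basic} (i), it lies in the union of one $U$ and its collars. It cannot lie within a collar, where $\A f\le0$ would give $J_I<f$. Hence $I=(a-\alpha,b+\beta)$ with $\alpha,\beta\ge0$, where $\alpha=0$ if $a\notin\X$ and $\beta=0$ if $b\notin\X$. Suppose $I\ne U$, say $\alpha\ge\beta$ and $\alpha>0$. The constants below depend on $U$, but not on $\lambda$.

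Fix $y\in U$. Then $\E^a[\tau_I\wedge1]\le\E^a[\tau_{(a-\alpha,y)}]+\P^a(X_{\tau_{(a-\alpha,y)}}=y)\le C\alpha$, and the same bound holds from $b$. Since $|f'|\le C$ on the collars, $|f-\lambda|\le C\alpha$ at the endpoints of $I$. As $\delta$ and $\delta'$ are bounded and Lipschitz, the strong Markov property at $\tau_U$ and \eqref{ode} give
\[
|J_I-\lambda v|+|\A(J_I-\lambda v)|\le C\alpha\quad\hbox{on }U.
\]
By \eqref{apriori}, $|J_I'(a)-\lambda v'(a)|\le C\alpha$. Now $J_I\ge f$ with equality at $a-\alpha$, and $mJ_I'$ is non-decreasing. Therefore
\[
\lambda m(a)v'(a)\,\theta(\alpha/\eps)=(mf')(a-\alpha)\le(mJ_I')(a-\alpha)\le(mJ_I')(a)\le\lambda m(a)v'(a)+C\alpha.
\]
Since $1-\theta(\alpha/\eps)\ge\alpha/\eps$, we obtain $\lambda m(a)|v'(a)|\le C\eps$. This is false for $\lambda$ close to $1$.
\end{proof}

\subsection{Comparison with \cite{HZ} and \cite{BWZ}}
In \cite[Theorem 5.1]{HZ}, uniqueness is derived from the condition $V>f$ on all of $\X\setminus R^*$. It is also shown in \cite[Section 5]{HZ} that, for strictly log sub-additive $\delta$, another closed optimal equilibrium can enter only those gaps on which $V\equiv f$. The first paragraph of the proof of Theorem~\ref{t:unique} adapts that argument. The new ingredient is the inequality $h(a)>0$, which shows that a $C^2$ payoff has no such gap.

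In \cite[Definition 2.1]{BWZ}, a closed set is admissible if each boundary point is either isolated or separates an interval of stopping from an interval of continuation. For $R^*$, this is equivalent to local finiteness of the gaps. Theorem~\ref{t:main} thus determines, for smooth coefficients, when admissibility of $R^*$ need not be assumed. Proposition~\ref{p:counter} shows that $C^2$ regularity of the payoff never suffices. The smooth fit $w'(a)=0$ and Proposition~\ref{p:isolated} have counterparts for admissible sets in \cite[Corollary 3.1 and Theorem 5.2]{BWZ}. We proved them directly because admissibility is not available in advance.

\section{Examples}\label{s:ex}
\subsection{Weighted Discounting}
Let $\delta(t)=\E[e^{-\xi t}]$, where $\xi>0$ is a non-constant random variable with finite mean $r$; see \cite{EWZ}. Exponential, gamma, and two-point laws for $\xi$ give hyperbolic, generalized hyperbolic, and pseudo-exponential discounting, respectively. Such a $\delta$ is $C^1$ and log-convex, hence log sub-additive.

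\begin{proposition}
For such $\delta$, every $C^4$ payoff has a unique closed optimal equilibrium, which is a locally finite union of non-degenerate closed intervals. If ${\rm Var}(\xi)<\infty$, every nonempty set of this form arises from a $C^\infty$ payoff, and there is a $C^{3,1}$ payoff whose gaps are not locally finite.
\end{proposition}

\begin{proof}
We have $\gamma(t)=\E[e^{-\xi t}-e^{-rt}+(\xi-r)te^{-rt}]$, and the integrand is nonnegative. By Fatou's lemma, $\liminf_{t\downarrow0}\gamma(t)/t^2\ge{\rm Var}(\xi)/2>0$, so \eqref{contact} holds with $k=4$. Apply Theorems~\ref{t:main} and \ref{t:unique} and Proposition~\ref{p:isolated}. If the variance is finite, then $\delta''$ is bounded and $\gamma(t)=O(t^2)$. Apply Theorem~\ref{t:char} and Proposition~\ref{p:counter}.
\end{proof}

\subsection{Other Thresholds}
Let $\delta(t)=e^{-rt+\psi(t)}$, where $\psi$ is convex and $C^1$, with $\psi(0)=\psi'(0)=0$ and $\psi'\le r/2$. The assumptions of Section~\ref{s:setup} hold, and $\gamma(t)\sim\psi(t)$ as $t\downarrow0$. If $\psi(t)=t^{k/2}$ near $0$, with $k\ge3$, then the gaps are locally finite for all $C^k$ payoffs, but not for all $C^{k-1,1}$ payoffs. So every integer $k\ge3$ is the threshold of some discount function. If $\psi(t)=e^{-1/t}$ near $0$, every $C^2$ payoff has a unique closed optimal equilibrium, yet the gaps can accumulate even for a $C^\infty$ payoff.

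\subsection{Payoffs with a Lipschitz Derivative}
Neither conclusion of Theorem~\ref{t:unique} (i) extends to $C^{1,1}$ payoffs. In both examples, $\delta$ is any non-exponential discount function as in Section~\ref{s:setup}.

\begin{example}[A continuum of optimal equilibria]\rm
Let $f$ be the payoff in Proposition~\ref{p:counter}, with the associated $R^*$, $V$, and $w$. On the gaps, $\A w$ is locally bounded by \eqref{ode}. At their endpoints, $w=w'=0$ by Proposition~\ref{p:nondeg}. Hence $|w'|\le C\,{\rm dist}(\cdot,R^*)$ and $|w''|\le C$ on the gaps, locally uniformly in $\X$. As $w=0$ on $R^*$, both $w$ and $V$ are $C^{1,1}$.

Now take $V$ as the payoff. Then $R^*$ is an equilibrium, with value $V$. Any equilibrium for $V$ contained in $R^*$ is also one for $f$, since $V\ge f$ with equality on $R^*$. Thus $R^*$ is still the smallest equilibrium, and the optimal value is $V$. The union of $R^*$ with any family of its infinitely many gaps is closed and also has value $V$. Each such union is therefore an optimal equilibrium.
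\end{example}

\begin{example}[A Cantor set]\rm
Assume $0\in\X$, and let $F\subset(-1,1)$ be compact, nowhere dense, and of positive measure. Let $g\in C^{1,1}([-1,1])$ satisfy $g''=1-M1_F$ a.e. and $g(\pm1)=0$, with $M$ so large that $\max g>0$. For small $\eta>0$, set $f(x):=1+4r\eta^2g(x/\eta)$ on $[-\eta,\eta]$. Extend $f$ to a positive $C^{1,1}$ function on $\X$ without increasing its maximum.

On $(-\eta,\eta)\setminus\eta F$, we have $h=-r+O(\eta)<0$. By Lemma~\ref{l:basic}, the set $R^*\cap(-\eta,\eta)$ is nonempty and contained in $\eta F$. By Proposition~\ref{p:isolated}, it has no isolated points. It is therefore a Cantor set.
\end{example}

\end{document}
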